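# A SHORT PROOF OF CONSISTENCY FOR JOINT MEAN AND VARIANCE CHANGE-POINT ESTIMATION UNDER A SMOOTH TREND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper estimates a jump in a smooth trend and a jump in the noise variance by alternating weighted smoothing splines with two change-point scans. Its main theorem gives convergence rates for all the estimates. We give a short, self-contained proof for the same algorithm. Probability enters only through standard bounds on partial sums of the errors. The rest follows from two deterministic facts: a spline is a local smoother, and its endpoint value on a unit step lies strictly between 0 and 2. Every stated rate is recovered, and both localization errors improve to $O_P(1)$. We exclude one configuration, in which the penalty order is at least two and the distance between the change-points has the exact order of the smoothing window. A counterexample shows that the original statement can fail there.

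## 1 INTRODUCTION

A jump in a smooth regression function is classically located by comparing one-sided fits (Müller, 1992). Suitable local polynomial fits locate it to within $O_P(1)$ observations (Loader, 1996; Grégoire & Hamrouni, 2002). Other estimators of piecewise smooth signals are studied by Pein (2021), Storath & Weinmann (2024) and Pelagatti et al. (2026). For a variance change under a smooth mean, Gao et al. (2019) alternate a weighted spline with a likelihood scan.

The closest work is Anonymous (2027), called *the source* below, which adds a mean jump to that iteration. Its main result, Theorem 4.1, states rates for all the estimates. The only earlier argument we know for this theorem is in the source's Appendix C. It diagonalizes a circulant kernel matrix, applies the Hanson–Wright inequality, expands the likelihood in a power series, and treats estimated weights by matrix perturbation. It also leaves two points open. The analysis of the mean scan ends with an unsigned bound on a difference of criteria, which does not locate the optimizer. The accumulation of failure probabilities over iterations is dismissed on empirical grounds.

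This paper makes two contributions.

1. **A simpler proof.** One deterministic estimate covers all splits, weights and iterations on a single event, so none of the matrix analysis is needed. The sign needed for the mean scan comes from the fact that stretching a curve cannot increase its roughness.
2. **A correction.** Without a restriction on the distance between the change-points, the source theorem is false. Our restriction allows both distinct limiting locations and co-located changes.

Several ingredients are known. Locality of splines goes back to Silverman (1984) and Nychka (1995), and the use of bandwidth-scaled Sobolev norms and their kernels follows Eggermont & LaRiccia (2006). We prove the version we need by the exponential conjugation of Combes & Thomas (1973). The stretching argument adapts the scaling device of Derrick (1964). Pelagatti et al. (2026) also use stretching to lower roughness, in order to define an estimator. Our refitting identity is the idea behind the leave-one-out lemma of Craven & Wahba (1979). The role of a kernel that is positive at the endpoint is as in Loader (1996), and the use of the Hájek–Rényi inequality is as in Bai (1994).

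Sections 2 and 3 recall the model and the algorithm. Section 4 states the results and Section 5 discusses their scope. Appendix A contains the assumptions and all proofs.

## 2 MODEL SETUP

We observe $y_i=\mu_i+\epsilon_i$ for $1\le i\le n$, where

$$
\mu_i=\begin{cases}f_-(i/n),& i\le\tau_0,\\ f_+(i/n),& i>\tau_0,\end{cases}
\qquad
\operatorname{Var}(\epsilon_i)=\sigma_i^2=\begin{cases}\sigma^2,& i\le\tau_1,\\ \delta^2,& i>\tau_1.\end{cases}
$$

The mean shift is $\kappa=\mu_{\tau_0+1}-\mu_{\tau_0}$. The functions $f_\pm$ lie in the Sobolev space $\mathcal H=H^m[0,1]$, $m\ge1$, with roughness $J(f)=\int_0^1(f^{(m)})^2$. For a smoothing parameter $\lambda$, put

$$
h=\lambda^{1/(2m)},\qquad r_n=\sqrt{\log n/(nh)}+h^{m-1/2}.
$$

The data carry no information about $f_\pm$ away from their own segments. We therefore define $\|\hat f_\pm-f_\pm\|_n^2$ as $n^{-1}\sum_i(\hat f_\pm-f_\pm)^2(i/n)$, summed over $i\le\max(\tau_0,\hat\tau_0)$ for $f_-$ and over $i>\min(\tau_0,\hat\tau_0)$ for $f_+$.

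## 3 METHOD

Algorithm 1 of the source begins with a mean step in which all weights $w_i$ equal a fixed positive number. Each iteration then consists of a variance step followed by a mean step. The algorithm stops when no residual changes by more than a fixed tolerance.

### 3.1 MEAN FUNCTION ESTIMATION

For a candidate split $k$, the fits $\hat f_-^{(k)}$ and $\hat f_+^{(k)}$ minimize

$$
\frac1n\sum_i w_i\{y_i-f(i/n)\}^2+\lambda J(f) \tag{1}
$$

over $\mathcal H$, with the sum taken over $i\le k$ and $i>k$ respectively. Let $\hat e_i^{(k)}$ be the residuals, and let $\hat\kappa^{(k)}=\hat f_+^{(k)}((k+1)/n)-\hat f_-^{(k)}(k/n)$.

### 3.2 MEAN CHANGE-POINT DETECTION

The candidate $k$ is scored by the drop in the residual sum of squares when the sequence $\sqrt{w_i}\,\hat e_i^{(k)}+\hat\kappa^{(k)}\mathbb I(i>k)$ is split at $k$. By the between-groups formula, this drop is

$$
Q_k=\frac{k(n-k)}n Z_k^2,\qquad
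Z_k=\hat\kappa^{(k)}+\frac1{n-k}\sum_{i>k}\sqrt{w_i}\,\hat e_i^{(k)}-\frac1k\sum_{i\le k}\sqrt{w_i}\,\hat e_i^{(k)}. \tag{2}
$$

The estimate $\hat\tau_0$ maximizes $Q_k$ over $2\le k\le n-2$. The quantities $\hat f_\pm$, $\hat\kappa$ and $\hat e_i$ are those of the split $\hat\tau_0$.

### 3.3 VARIANCE CHANGE-POINT DETECTION

Let $\hat\sigma_k^2$ and $\hat\delta_k^2$ be the averages of $\hat e_i^2$ over $i\le k$ and $i>k$. The estimate $\hat\tau_1$ minimizes

$$
\ell(k)=k\log\hat\sigma_k^2+(n-k)\log\hat\delta_k^2
$$

over $2\le k\le n-2$, and $\hat\sigma^2,\hat\delta^2$ are the two averages at $\hat\tau_1$. The new weights are $\hat\sigma^{-2}$ up to $\hat\tau_1$ and $\hat\delta^{-2}$ afterwards.

The changes are declared when $\max_kQ_k$ and $n\log\hat\sigma_n^2-\ell(\hat\tau_1)$ exceed their critical values. We use only that these critical values are $o(n)$.

## 4 THEORETICAL RESULTS

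Assumptions A.1–A.4 in Appendix A.1 are conditions that the source states or uses. Assumption A.5 is additional: either $m=1$, or $|\tau_1-\tau_0|/(nh)$ has no limit point in $(0,\infty)$. It holds automatically in the usual model $\tau_j=\lfloor nq_j\rfloor$, whether or not $q_0=q_1$.

**Theorem 4.1 (Consistency of Parameter Estimates).** *Under Assumptions A.1–A.5, the following hold simultaneously over all iterations, and hence for the output of the algorithm. Both changes are declared with probability tending to one, and*

$$
\|\hat f_\pm-f_\pm\|_n^2=O_P\big(\lambda+(nh)^{-1}\big),\qquad |\hat\tau_0-\tau_0|+|\hat\tau_1-\tau_1|=O_P(1),
$$

$$
|\hat\kappa-\kappa|=O_P(r_n),\qquad |\hat\sigma^2-\sigma^2|+|\hat\delta^2-\delta^2|=O_P\big(n^{-1/2}+\lambda+(nh)^{-1}\big).
$$

*For the initial mean step and the first variance step, Assumption A.5 is not needed.*

The conclusions of the source's Theorem 4.1 and Corollary 4.1 follow.

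**Corollary 4.1.** *Let $L_n=(\log n)^4(\log\log n)^2$ and $\tilde r_n=r_n^2+(nh)^{-3/4}+L_n/n+n^{-1/2}$. Under Assumptions A.1–A.5,*

$$
\|\hat f_\pm-f_\pm\|_n^2=O_P\big(\lambda+(nh)^{-1}+h^{-1}\tilde r_n^2\big),\qquad |\hat\tau_j-\tau_j|=O_P(L_n)\quad(j=0,1),
$$

$$
|\hat\kappa-\kappa|=O_P(r_n+L_n/n),\qquad |\hat\sigma^2-\sigma^2|+|\hat\delta^2-\delta^2|=O_P(\tilde r_n).
$$

*If $\lambda\asymp n^{-2m/(2m+1)}$, the squared function errors are $O_P(n^{-2m/(2m+1)})$, the shift error is $O_P(n^{-(2m-1)/(4m+2)})$, and the variance errors are $O_P(n^{-1/2})$.*

Assumption A.5 cannot be deleted, even for these weaker rates.

**Proposition 4.1 (A Counterexample).** *Let $m\ge2$ and $\lambda=n^{-2m/(2m+1)}$, and fix the stopping tolerance. There is a model with constant $f_\pm$, satisfying Assumptions A.1–A.4 and the source's Assumptions C.1–C.4, in which the output of the algorithm satisfies*

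$$
P\big(|\hat\tau_0-\tau_0|>c\,n^{2m/(2m+1)}\big)\to1\quad\text{for some }c>0.
$$

## 5 CONCLUSION AND DISCUSSION

Consistency of the iteration reduces to the locality of a spline and its response to a step. The error distribution is used only in Lemma A.3.

The counterexample arises because reweighting can make the spline extrapolate a slope created by the jump into a noisy region. We do not claim that every model excluded by Assumption A.5 fails. The problem disappears if later iterations keep the initial $\hat\tau_0$: Parts II–IV of the proof then give all the rates without Assumption A.5.

As in the source theorem, $\lambda$ is nonrandom, so selection by cross-validation is not covered. The source's two results on null distributions are separate statements and are not considered here.

## A PROOFS OF THE MAIN RESULTS

### A.1 REGULARITY ASSUMPTIONS

**Assumption A.1.** $\tau_j/n\to q_j\in(0,1)$ for $j=0,1$, and both changes are present: $f_+(q_0)\ne f_-(q_0)$ and $\sigma\ne\delta$.

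**Assumption A.2.** $f_-$ and $f_+$ are fixed elements of $\mathcal H$.

**Assumption A.3.** The errors are independent, with $\epsilon_i\sim N(0,\sigma_i^2)$ and fixed $\sigma,\delta>0$.

**Assumption A.4.** $\lambda$ is nonrandom and $r_n\to0$.

**Assumption A.5.** Either $m=1$, or $|\tau_1-\tau_0|/(nh)$ has no limit point in $(0,\infty)$.

*Remark A.1.* Assumptions A.1–A.3 correspond to the source's C.1–C.4. Both changes must be present for their locations to be identified. The source also takes $f_\pm$ periodic, to ease its matrix calculations. We analyze the fits over $\mathcal H$ defined in its Sections 2–3 and need no periodicity. Assumption A.4 is weaker than the condition $r_n\sqrt{\log n}\to0$ used in Part II of its proof.

### A.2 TECHNICAL LEMMAS

Put $N=nh$. Assumption A.4 says that $h\to0$ and $N/\log n\to\infty$. We measure time in smoothing windows from the mean change, so that observation $i$ sits at

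$$
x_i=(i-\tau_0)/N.
$$

A *run* is a set of consecutive indices, written $(a,b]=\{a+1,\dots,b\}$.

Fix a compact subinterval of $(0,\infty)$ whose interior contains $\sigma^{-2}$, $\delta^{-2}$ and the initial weight. Weights are *admissible* if they lie in this interval and either are constant or switch value once, within $\sqrt N$ indices of $\tau_1$. Throughout, $n$ is large. The constants $c,C>0$ and the bounds implied by $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform over runs and admissible weights.

For a run $I$ with $|I|\ge N$, let $U$ be the interval of points in $[x_1,x_n]$ within distance 1 of $\{x_i:i\in I\}$. On $H^m(U)$ define

$$
\langle g,\phi\rangle=\frac1N\sum_{i\in I}w_ig(x_i)\phi(x_i)+\int_Ug^{(m)}\phi^{(m)},\qquad \|g\|^2=\langle g,g\rangle.
$$

In the new time unit, criterion (1) for data $z$ equals $h\{N^{-1}\sum_Iw_i(z_i-g(x_i))^2+\int(g^{(m)})^2\}$. Its minimizer $S_Iz$ is a polynomial of degree less than $m$ beyond each end of the data, and satisfies

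$$
\langle S_Iz,\phi\rangle=\frac1N\sum_{i\in I}w_iz_i\phi(x_i)\qquad\text{for all }\phi\in H^m(U). \tag{3}
$$

Thus $S_I$ is linear and reproduces constants. We measure data by their local partial sums. For $p\in\mathbb Z$, put

$$
M_p(z)=\frac1N\max_A\Big|\sum_{i\in A}z_i\Big|,\qquad M(z)^2=\sum_pM_p(z)^2,
$$

where $A$ ranges over the runs, possibly empty, with all $x_i\in(p,p+1]$.

**Lemma A.1 (Locality).** *Let $|I|\ge N$ and $g=S_Iz$.*

*(i) $c\|\phi\|_{H^m(U)}\le\|\phi\|\le C\|\phi\|_{H^m(U)}$. In particular, $\sup_U|\phi|\le C\|\phi\|$.*

*(ii) $N^{-1}|\sum_{i\in A}z_i\phi(x_i)|\le CM(z)\|\phi\|$ for every run $A\subset I$, and $\|g\|\le CM(z)$.*

*(iii) $|g(x)|+|g'(x)|\le C\sum_pe^{-c|p-x|}M_p(z)$ on $U$, with one-sided derivatives if $m=1$.*

**Lemma A.2 (Step Response).** *Let $s_i=\mathbb I(i>\tau_0)$, $k>\tau_0$ and $u=S_{(0,k]}s$.*

*(i) $|s_i-u(x_i)|\le Ce^{-c|x_i|}$ for $i\le k$. If $x_k\le1$, then also $|u(x_i)|\le Cx_ke^{-c|x_i|}$.*

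*(ii) If Assumption A.5 holds or the weights are constant, then $c\min(x_k,1)\le u(x_k)\le2-c$.*

Call the run $(a,b]$ *anchored* if $a$ or $b$ belongs to $\{0,\tau_0,\tau_1,n\}$.

**Lemma A.3 (Noise).** *For each $\alpha>0$ there is a constant $B$ such that, with probability at least $1-\alpha$,*

$$
\max_pM_p(\epsilon)\le B\sqrt{\log n/N},\qquad M(\epsilon)\le B\sqrt n/N, \tag{4}
$$

$$
\Big|\sum_A\epsilon_i\Big|+\Big|\sum_A(\epsilon_i^2-\sigma_i^2)\Big|\le B|A|^{2/3}\quad\text{for every anchored run }A, \tag{5}
$$

$$
\Big|\sum_A(\epsilon_i^2-\sigma_i^2)\Big|\le B\sqrt n\quad\text{for every run }A,\qquad \min(|\epsilon_1|,|\epsilon_n|)\ge1/B. \tag{6}
$$

*Proof of Lemma A.1.* (i) Divide $I$ into runs of between $\lceil N\rceil$ and $2\lceil N\rceil$ indices. Their unit neighborhoods $V$ in $U$ cover $U$ with bounded overlap. On each $V$, Taylor's formula writes $\phi$ as a polynomial $P$ of degree less than $m$ plus a remainder whose derivatives of order less than $m$ are bounded by $C\|\phi^{(m)}\|_{L^2(V)}$.

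Riemann sums converge uniformly on the unit ball of a finite-dimensional space of polynomials. Hence $\|P\|_{H^m(V)}^2\le CN^{-1}\sum P(x_i)^2$, summed over the run, once $N$ exceeds a constant $N_0$. Summing over $V$ gives the lower bound. The other claims follow from $\sup_V|\phi|\le C\|\phi\|_{H^1(V)}$.

(ii) Let $U_p=U\cap[p-1,p+2]$. Summation by parts in each unit block gives

$$
\frac1N\Big|\sum_{i\in A}z_i\phi(x_i)\Big|\le C\sum_pM_p(z)\|\phi\|_{H^1(U_p)}. \tag{7}
$$

Cauchy–Schwarz and (i) give the first claim. Since $I$ consists of at most two runs of constant weight, (7) also bounds the right side of (3). Taking $\phi=g$ gives the second claim.

(iii) Let $K_x$ represent evaluation at $x$, so that $\langle K_x,\phi\rangle=\phi(x)$. By (i), $K_x(x)=\|K_x\|^2\le C$. For $|\gamma|\le1$, put $\psi(t)=e^{\gamma(t-x)}K_x(t)$. Then, by (i),

$$
K_x(x)=\langle K_x,e^{2\gamma(\cdot-x)}K_x\rangle=\frac1N\sum_Iw_i\psi(x_i)^2+\int_U(\partial-\gamma)^m\psi\,(\partial+\gamma)^m\psi\ \ge\ (1-C|\gamma|)\|\psi\|^2.
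$$

Taking a small fixed $\gamma$ of each sign gives $\|K_x\|_{H^1(U_p)}\le Ce^{-c|p-x|}$. Now (3) and (7) with $\phi=K_x$ give $|g(x)|\le CR$, where $R=\sum_pe^{-c|p-x|}M_p(z)$.

For the derivative, (3) shows that $g^{(2m-1)}$ is a step function with jumps $(-1)^mw_i(z_i-g(x_i))/N$. On a unit subinterval of $U$ containing $x$, we have $|g|\le CR$, so this step function oscillates by at most $CR$. There, $g$ is a polynomial of degree less than $2m$ plus a remainder that is $O(R)$ together with its derivative. The polynomial is $O(R)$ on the interval, and therefore so is its derivative. □

*Proof of Lemma A.2.* (i) Apply Lemma A.1(iii) to $s$ for $i\le\tau_0$ and to $1-s$ for $i>\tau_0$. If $x_k\le1$, apply it to $s$ truncated at $k$, whose only nonzero block has $M_0=x_k$.

(ii) For large $x_k$ the claim follows from (i). For small $x_k$, write $K=K_{x_k}$, so that

$$
u(x_k)=\frac1N\sum_{\tau_0<i\le k}w_iK(x_i).
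$$

Pairing $K$ with a fixed bump function centered at $x_k$ gives $1\le C\|K\|$. Hence $K(x_k)=\|K\|^2\asymp1$. In the sum, $|K(x_i)-K(x_k)|\le\sqrt{x_k}\,\|K'\|_{L^2}\le C\sqrt{x_k}$. Thus $u(x_k)\asymp x_k$.

It remains to show that $\limsup|1-u(x_k)|<1$ along any sequence with $n\to\infty$ and $x_k\to T\in(0,\infty)$. By Lemma A.1(i)–(ii), the functions $u$ are bounded in $H^m$. Along a subsequence realizing the upper limit, they converge on bounded intervals, uniformly and weakly in $H^m$, to a function $v$. We may also assume that the weights converge to a positive step function $\omega$.

Recall that $u^{(m)}=0$ beyond $x_k$, and pass to the limit in (3) for $\phi\in C_c^\infty(\mathbb R)$. This shows that $v$ is the unique minimizer in $H^m(-\infty,T)$ of

$$
\mathcal E(v)=\int_{-\infty}^T\omega\,\{v-\mathbb I(x>0)\}^2+\int_{-\infty}^T(v^{(m)})^2. \tag{8}
$$

The zero function does not solve the limiting equation, so $\mathcal E(v)<\mathcal E(0)$. Since $u(x_k)\to v(T)$, we must show that $|1-v(T)|<1$.

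Suppose that the weights are constant or that the second alternative of Assumption A.5 holds. Then $\omega$ is constant on each side of 0. Let $\omega_+$ be its value on the right, and let $R$ be the first integral in (8). For $0<a<1$, the stretched function $v(ax)$ has no larger roughness than $v$. By minimality it cannot fit better, so

$$
R\le\frac1a\Big(R-\omega_+\int_{aT}^T(1-v)^2\Big),\qquad\text{that is,}\qquad \omega_+\int_{aT}^T(1-v)^2\le(1-a)R.
$$

Divide by $1-a$ and let $a\uparrow1$. This gives the required inequality:

$$
\omega_+T\,\{1-v(T)\}^2\le R<\mathcal E(0)=\omega_+T.
$$

Finally, let $m=1$, with any $\omega$. Truncating $v$ to $[0,1]$ does not increase $\mathcal E$. Neither does holding it constant after it reaches its maximum over $[0,T]$. By uniqueness, $0\le v\le1$ and $v(T)=\max_{[0,T]}v$. This maximum is positive because $\mathcal E(v)<\mathcal E(0)$. □

*Proof of Lemma A.3.* The first bound in (4) is a Gaussian tail bound, with a union bound over at most $n^2$ runs of length at most $N+1$. For partial sums $W_j$ of independent centered variables $X_j$, the inequalities of Doob and of Hájek & Rényi (1955) state that

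$$
\mathbb E\max_{j\le l}W_j^2\le4\,\mathbb EW_l^2,\qquad P\Big(\max_jj^{-2/3}|W_j|>b\Big)\le b^{-2}\sum_jj^{-4/3}\operatorname{Var}X_j.
$$

The first, applied in each block, gives $\mathbb EM(\epsilon)^2\le Cn/N^2$. With Markov's inequality this yields the rest of (4), and the first part of (6) follows in the same way. The second, applied in both directions from each anchor, gives (5). The last part of (6) holds because $\epsilon_1$ and $\epsilon_n$ have bounded densities. □

### A.3 PROOF OF THEOREM 4.1

Fix $\alpha>0$ and work on the event of Lemma A.3. Constants may now depend on $B$, and everything below is deterministic. Parts I–III analyze one mean step with arbitrary admissible weights and the variance step that follows it. Part IV closes the induction.

**I. The mean change-point.**

Changing the sign of the data if necessary, assume $\kappa\ge c>0$. We consider $k=\tau_0+d$ with $d\ge0$; the other side is symmetric under time reversal. Put

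$$
\bar d=\min(d,N),\qquad \rho=\sqrt h+\sqrt{\log n/N}=o(1),\qquad \beta=(\rho\bar d+\bar d^{2/3})/N.
$$

With $u$ as in Lemma A.2, we claim that for $\tau_0<k\le n-N$,

$$
Z_{\tau_0}=\kappa+O(\rho),\qquad Z_k=Z_{\tau_0}-\kappa\,u(x_k)+O(\beta). \tag{9}
$$

For given weights, $Z_k$ is linear in the data. We write $y=\kappa s+z$ and treat the two terms separately.

*The step.* We have $Z_{\tau_0}(s)=1$. For $k>\tau_0$ the right fit is the constant 1. By Lemma A.2(i), the absolute values of the left residuals sum to $O(\bar d)$. Hence $Z_k(s)=1-u(x_k)+O(\bar d/n)$, and $\bar d/n\le\beta$.

*The remainder.* Here $z=\nu+\epsilon$ with $\nu=\mu-\kappa s$. Since $\nu_{\tau_0+1}=\nu_{\tau_0}$ and $f_\pm'\in L^2$, we have $|\nu_i-\nu_j|\le C\sqrt{h|x_i-x_j|}$. Apply Lemma A.1(iii) and (4) to the data $z-\nu_j$. For every run with $|I|\ge N$, this gives

$$
|S_Iz(x_j)-\nu_j|\le C\rho\quad(x_j\in U),\qquad \sup_U|(S_Iz)'|\le C\rho. \tag{10}
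$$

By (4), the average of $\sqrt{w_i}\,\epsilon_i$ over such a run is also $O(\rho)$. So each of the three terms of $Z_k(z)$ is $O(\rho)$. This proves the first part of (9), and the second part when $d>N$.

Now let $d\le N$. On each side, the runs used by the splits $\tau_0$ and $k$ form a pair $I\subset I'$ with $I'\setminus I=(\tau_0,k]$. Adding observations that lie on a fitted curve leaves the fit unchanged. Therefore

$$
S_{I'}z-S_Iz=S_{I'}b,\qquad b_i=\{z_i-S_Iz(x_i)\}\,\mathbb I(\tau_0<i\le k).
$$

By (10), $b_i=\epsilon_i+O(\rho)$ on $(\tau_0,k]$, so (5) gives $M_p(b)\le C\beta$. Moving the split from $\tau_0$ to $k$ has four effects on (2):

- Refitting changes each fitted value by $O(\beta)$, by Lemma A.1(iii).
- Moving the two evaluation points contributes $O(\rho d/N)$, by (10).
- The $d$ residuals that change sides contribute $O(N\beta/n)$, by (5) and (10).
- Changing the denominators contributes $O(\rho d/n)$.

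Each is $O(\beta)$, which proves (9).

*Comparison of scores.* By (9), $Q_{\tau_0}\asymp n$, so the mean change is declared. Note that $\beta=(\rho+\bar d^{-1/3})\,\bar d/N=o(1)$. Hence (9) and Lemma A.2(ii) give a constant $D$ such that, for $d\ge D$ and $k\le n-N$,

$$
-Z_{\tau_0}+c\le Z_k\le Z_{\tau_0}-c\,\bar d/N.
$$

There are three ranges to exclude.

- If $D\le d\le n\sqrt h$, then $d/n\le\sqrt h\,\bar d/N$. Thus $Q_k/Q_{\tau_0}\le(1+Cd/n)(1-c\bar d/N)<1$.
- If $d>n\sqrt h$ and $k\le n-N$, then $x_k>h^{-1/2}$. Lemma A.2(i) gives $u(x_k)=1+o(1)$, so $Z_k=o(1)$ and $Q_k=o(n)$.
- If $l=n-k<N$, we show next that $Z_k=O(1)$, so that $Q_k=O(N)=o(n)$.

In the last range, (5) bounds the average of $y_i^2$ on each side of $k$. Comparing each fit with the zero function then bounds the mean squared residuals, and hence both averages in (2). The left fit is bounded by Lemma A.1(iii). For the right fit $g$, rescale time by $l$ in place of $N$. The penalty acquires the factor $(N/l)^{2m}\ge1$, so the same comparison gives $l^{-1}\sum_{i>k}g_i^2+\int(g^{(m)})^2\le C$, where $g_i$ are the fitted values. These values are therefore bounded, by Lemma A.1(i) if $l>N_0$ and directly otherwise.

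We conclude that $|\hat\tau_0-\tau_0|<D$.

**II. The mean functions and the shift.**

Let $I=(0,\hat\tau_0]$ and $F(x)=f_-(\tau_0/n+hx)$. Write $S_IF$ for the fit to the values $F(x_i)$. By (3), $\langle S_IF-F,\phi\rangle=-\int_UF^{(m)}\phi^{(m)}$, so

$$
\|S_IF-F\|^2\le\int_U(F^{(m)})^2\le h^{2m-1}J(f_-).
$$

On $I$, the vector $y_i-F(x_i)$ differs from $\epsilon$ by a bounded amount in at most $D$ places. It therefore satisfies (4) with a larger constant. By Lemma A.1, the error $\Delta=S_Iy-F$ satisfies

$$
h\|\Delta\|^2\le C(\lambda+1/N),\qquad \sup_U|\Delta|\le Cr_n. \tag{11}
$$

The same holds on the right. The function rates follow because $n^{-1}\sum_{x_i\in U}\Delta(x_i)^2\le Ch\|\Delta\|^2$.

Moving an argument of $f_\pm$ by at most $D/n$ changes its value by $O(n^{-1/2})=O(r_n)$. So (11) also gives $|\hat\kappa-\kappa|\le Cr_n$.

**III. The variance change-point and the variances.**

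Let $\Delta$ denote the error on the relevant side. Then $\hat e_i=\epsilon_i-\Delta(x_i)$, except at the fewer than $D$ indices between $\tau_0$ and $\hat\tau_0$. At those indices all three quantities are bounded, by (5) and (11). Put $\theta_n=n^{-1/2}+\lambda+1/N$. Expanding the square gives

$$
\Big|\sum_A(\hat e_i^2-\sigma_i^2)\Big|\le Cn\theta_n\qquad\text{for every run }A, \tag{12}
$$

$$
\Big|\sum_A(\hat e_i^2-\sigma_i^2)\Big|\le C\big(|A|^{2/3}+r_n|A|\big)\qquad\text{for every anchored run }A. \tag{13}
$$

For (12), use (6) and (11), and bound the cross term on each side by $C\sqrt n\,\|\Delta\|\le Cn(\lambda+1/N)$, using Lemma A.1(ii) and (4). For (13), use (5), the uniform bound in (11), and $\sum_A|\epsilon_i|\le C|A|$, which follows from (5).

By (13), all the averages $\hat\sigma_k^2$ and $\hat\delta_k^2$ are bounded above. They are also bounded away from zero. For runs longer than a constant this follows from (13). For shorter runs it follows from $|\hat e_1|,|\hat e_n|\ge1/B-Cr_n$.

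Let $V$ equal $\sigma^2$ on $[0,q_1]$ and $\delta^2$ on $(q_1,1]$. The logarithm is Lipschitz on $[c,C]$, so (12) gives $\ell(k)/n=L(k/n)+o(1)$ uniformly in $k$, where

$$
L(q)=q\log\Big(\frac1q\int_0^qV\Big)+(1-q)\log\Big(\frac1{1-q}\int_q^1V\Big)
$$

is extended continuously to $[0,1]$. By Jensen's inequality, $L(q)\ge\int_0^1\log V$, with equality only at $q=q_1$. Hence $\hat\tau_1/n\to q_1$, and (12) gives $\hat\sigma^2\to\sigma^2$ and $\hat\delta^2\to\delta^2$. The test statistic is $n\{L(1)-L(q_1)+o(1)\}$, so the variance change is declared.

The triple $(\hat\tau_1,\hat\sigma^2,\hat\delta^2)$ minimizes

$$
\sum_{i\le k}(\log a+\hat e_i^2/a)+\sum_{i>k}(\log b+\hat e_i^2/b)
$$

over $(k,a,b)$, since the minimum over $a,b>0$ is $\ell(k)+n$. Compare it with $(\tau_1,\hat\sigma^2,\hat\delta^2)$. If $d=\hat\tau_1-\tau_1>0$, then (13) gives, with $t=\delta^2/\sigma^2$,

$$
0\ge\log\frac{\hat\sigma^2}{\hat\delta^2}+\Big(\frac1{\hat\sigma^2}-\frac1{\hat\delta^2}\Big)\frac1d\sum_{\tau_1<i\le\hat\tau_1}\hat e_i^2=t-1-\log t+o(1)+O(d^{-1/3}).
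$$

Since $t\ne1$, we have $t-1-\log t>0$, and so $d\le C$. The case $\hat\tau_1<\tau_1$ is the same with $1/t$ in place of $t$. Thus $|\hat\tau_1-\tau_1|\le C$, and (12) gives $|\hat\sigma^2-\sigma^2|+|\hat\delta^2-\delta^2|\le C\theta_n$.

**IV. The iteration.**

The initial weights are admissible. By Part III, admissible weights produce admissible weights once $n$ exceeds a threshold that does not depend on the iteration. By induction, all the bounds hold at every iteration, with the same constants, on one event of probability at least $1-\alpha$. Since $\alpha$ is arbitrary, the stated rates follow.

Assumption A.5 was used only through Lemma A.2(ii), which does not need it for constant weights. This proves the last assertion of the theorem. □

### A.4 PROOF OF COROLLARY 4.1

We have $\lambda+(nh)^{-1}\le r_n^2$ for large $n$, so each bound in Theorem 4.1 implies the corresponding bound in the corollary. If $\lambda\asymp n^{-2m/(2m+1)}$, then $\lambda\asymp(nh)^{-1}=o(n^{-1/2})$ and $r_n\asymp n^{-(2m-1)/(4m+2)}$. Substitute these into Theorem 4.1. □

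### A.5 PROOF OF PROPOSITION 4.1

*An overshooting limit.* For $0<a<T$ and $\eta\ge0$, let $v_\eta$ minimize (8) with $\omega=1$ on $(-\infty,a)$ and $\omega=\eta$ on $(a,T)$. The function $v_0$ is the minimizer on $(-\infty,a)$, continued by its Taylor polynomial of degree less than $m$. It does not depend on $T$.

Since $m\ge2$, the functional $\phi\mapsto\phi'(0)$ has a nonzero representer $G$ for the inner product $\int_{-\infty}^0(g\phi+g^{(m)}\phi^{(m)})$. Testing the equation for $v_0$ against $G(\cdot-a)$ gives $v_0'(a)=\int_{-a}^0G$. Choose $a$ so that this is nonzero. Then $v_0$ is a nonconstant polynomial beyond $a$, and we can choose $T$ with $|1-v_0(T)|>2$.

By Taylor's formula, the quadratic part of (8) is coercive on $H^m(-\infty,T)$ even at $\eta=0$. Hence $v_\eta\to v_0$ in that space as $\eta\downarrow0$. Fix $\eta\in(0,1)$ with $|1-v_\eta(T)|>2$.

*The model.* Take

$$
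f_-=0,\quad f_+=\kappa>0,\quad \sigma^2=1,\quad \delta^2=1/\eta,\quad \tau_0=\lfloor n/2\rfloor,\quad \tau_1=\tau_0+\lfloor aN\rfloor.
$$

Constants are periodic, so the source's assumptions hold. Work on the event of Lemma A.3. Parts I–III apply to the initial constant weights, so the weights of the first iteration converge to $\omega$.

Neither (9) nor the convergence to the minimizer of (8) used Assumption A.5. At $k=\tau_0+\lfloor TN\rfloor$ they give $Z_k\to\kappa\{1-v_\eta(T)\}$, and hence $Q_k>3Q_{\tau_0}$. On the other hand, (9), Lemma A.2(i) and their time reversals give $Q_k<2Q_{\tau_0}$ for $|k-\tau_0|\le cN$, with $c$ independent of $B$. So the first iteration has $|\hat\tau_0-\tau_0|>cN$.

*The algorithm stops there.* Splits outside $[N,n-N]$ have score $o(n)$ by Part I, again without Assumption A.5. Both the initial split and the new split therefore lie in $[N,n-N]$. For each of them, Lemma A.1(iii) and (4) give

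$$
\max_i|\hat e_i-\epsilon_i|\le C_0\kappa+o(1),
$$

where $C_0$ depends only on $m$ and the range of the weights. Choose $\kappa$ so that $2C_0\kappa$ is below the stopping tolerance. The algorithm then stops after the first iteration and returns this split. Since $\alpha$ is arbitrary and $N=n^{2m/(2m+1)}$, the proposition follows. □
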